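# Fundamental limits of clustering a union of dependent subspaces with missing data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the sampling requirements of subspace clustering with missing data when the subspaces may depend on one another in any way. Let the columns of an incomplete matrix with $n_1$ rows come from subspaces of dimension at most $r_{\max}$, each in general position with respect to the coordinates. Suppose that at most $\kappa$ of them share a dimension, and put $h=\lfloor\log_2\kappa\rfloor$. For $n_1\ge(4\kappa)^9r_{\max}$, the subspaces can be recovered exactly from $\max\{r_{\max}+1,h+2\}$ random entries per column. This is optimal for even $h$ and within one of optimal for odd $h$. If subspaces of equal dimension differ in at least $\Delta$ rows, the number of columns required is $n_1(n_1/\Delta)^h$, up to a logarithmic factor when the other parameters are fixed.

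**Keywords:** Subspace clustering; Matrix completion; Dependent subspaces; Sample complexity

## 1. Introduction

Data that mix several linear models are commonly stored as a matrix $\mathbf U\in\mathbb R^{n_1\times n_2}$ with columns in a union of $K$ unknown subspaces. When most entries are missing, two quantities decide whether the subspaces can be found and the columns clustered: the number $l$ of sampled entries per column, and the number of columns.

For $r$-dimensional subspaces drawn *independently*, Pimentel-Alarcón and Nowak [11] showed that $\mathcal O(rn_1)$ columns per subspace suffice. The tensor method of [8] also treats independent subspaces, with $l$ of order $\sqrt K\,r$. Eriksson, Balzano and Nowak [6] replace independence by incoherence and separation conditions. They take $l$ of order $r\log^2n_1$, and at that rate their bound on the number of columns is superpolynomial in $n_1$. Ashraphijuo and Wang [2] posed the general problem, in which the subspaces may be dependent and their dimensions may differ. They proposed to treat the lowest dimension first, and stated that $K(r_{\max}+1)(n_1-r_{\max}+1)$ columns per subspace suffice. However, distinct subspaces can coincide on the sampled rows [9], and the statement does not hold in that generality (Example 2.1 and Theorem 3.8).

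In this paper we determine both quantities for the general problem. We keep the ordering idea of [2], but the answer is governed by the largest number $\kappa$ of subspaces of equal dimension. Let $h=\lfloor\log_2\kappa\rfloor$. For large $n_1$, the number of entries needed per column is $\max\{r_{\max}+1,h+2\}$, or possibly one less when $h$ is odd. Thus the $r+1$ entries that a single subspace requires already suffice for $2^r-1$ arbitrarily dependent ones. The cost of dependence appears in the number of columns, which is $n_1^{h+1}$ in the worst case, up to a logarithmic factor. It falls to nearly linear in $n_1$ when the dimensions are distinct, or when the subspaces differ in a constant fraction of the rows, and we find the whole range between these extremes.

Our starting point is the halving argument from population recovery [5,13], which separates a mixture of strings using logarithmically many coordinates. A subspace becomes a string once $r$ reference rows are fixed, which suggests $r+h+1$ entries per column. The first new step is to replace these $r$ rows by a single random row. The second deals with the fact that a column shows only one point of a projected subspace. We prove that the evidence against a wrong union grows in proportion to the number of parameters available to it.

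## 2. Background

For a set of rows $A\subseteq[n_1]$, let $\mathcal S_A$ be the projection of a subspace $\mathcal S$ onto those rows. An $r$-dimensional subspace is in *general position* if $\mathcal S_B=\mathbb R^B$ for every set $B$ of $r$ rows. Almost every point of $\mathrm{Gr}(n_1,r)$ has this property, and we consider only such subspaces. The condition concerns one subspace at a time, so it allows intersections, inclusions and any other dependence.

The *sources* are distinct subspaces $\mathcal S_1,\dots,\mathcal S_K$ of dimensions $1\le r_1\le\dots\le r_K=r_{\max}$. Column $j$ of $\mathbf U$ comes from the source $\mathcal S_{z_j}$, where the labels $z_j$ are fixed and unknown, and $c_k$ columns come from $\mathcal S_k$. The columns are independent. Each has a density on its source, which is unknown and may vary from column to column.

Column $j$ is sampled on a set $\omega_j$ of $l$ rows. These sets are uniformly distributed, independent, and independent of $\mathbf U$. If instead the entries are sampled independently and every column has at least $l$ samples, keeping $l$ of them at random gives this model. We write $\mathbf U_{\mathbf\Omega}$ for the sampled matrix.

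**Definition 2.1.** A subspace $\mathcal S$ *fits* column $j$ if the sampled part of the column lies in $\mathcal S_{\omega_j}$. Two subspaces of equal dimension *agree on* $A$ if their projections onto $A$ are equal. Their *distance* is the least number of rows that must be deleted to make them agree.

The estimator is given $r_{\max}$ and three bounds:

- at most $\kappa$ sources have any one dimension;
- two sources of equal dimension are at distance at least $\Delta$, a positive integer;
- $c_k\ge\alpha n_2$ for all $k$, where $\alpha>0$.

The choices $\kappa=K$ and $\Delta=1$ are always valid. Throughout,

$$h=\lfloor\log_2\kappa\rfloor,\qquad \lambda=\max\Big\{1,\frac{n_1}{l\Delta}\Big\},\qquad M=2\kappa,\qquad m=h+1=\lfloor\log_2M\rfloor .$$

**Example 2.1.** Theorem 3.4 of [2] asserts that, with high probability, an $r_1$-dimensional subspace that fits enough columns fits only columns of one source. Draw $\mathcal S_1$ uniformly, and obtain $\mathcal S_2$ by changing the sign of the first coordinate. Both subspaces are uniformly distributed. Yet $\mathcal S_1$ fits its own columns and also every column of $\mathcal S_2$ whose first entry is missing. The proof in [2] breaks down where it infers from $\mathcal S_1\ne\mathcal S_2$ that a sampled $(r_1+1)\times(r_1+1)$ minor is nonzero.

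With standard Gaussian columns, the ambiguous columns in this example cannot be labeled even if both sources are known. The attainable goal is therefore to recover every source exactly, and to assign to each column the sources that agree with its own on the sampled rows.

We will use two published results.

**Theorem 2.1 ([12]).** *Let $f_1,\dots,f_q$ be real polynomials of degree at most $d$ in $v$ variables. As $x$ ranges over $\mathbb R^v$, the set $\{i:f_i(x)=0\}$ takes at most $\binom{qd+v}{v}\le(qd+1)^v$ values.*

**Theorem 2.2 (Bernstein's inequality [3, Chapter 2]).** *Let $X_j$ be independent, with $|X_j|\le b$ and $\sum_j\mathbb EX_j^2\le v$. For $x>0$,*

$$\mathbb P\Big(\sum_j(X_j-\mathbb EX_j)\le-x\Big)\le\exp\Big(-\frac{x^2}{2(v+bx/3)}\Big).$$

## 3. Main results

We first record some consequences of general position. Fix a dimension $r$ and a set $B$ of $r$ rows. Every $r$-dimensional subspace has a unique basis matrix that is the identity on $B$. Two subspaces agree on $A\supseteq B$ exactly when these matrices have the same rows in $A$. This gives the following property.

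**(P)** If two $r$-dimensional subspaces agree on $A$ and on $A'$, and $|A\cap A'|\ge r$, then they agree on $A\cup A'$.

A *flat* of a pair of subspaces is a maximal set on which they agree. By (P), a set of at least $r$ rows on which they agree lies in exactly one flat, and two different flats share fewer than $r$ rows. Also, a pair agrees on a set of more than $r$ rows exactly when it agrees on all its subsets of size $r+1$.

A *signed measure* $\nu$ assigns nonzero real weights to finitely many $r$-dimensional subspaces, called its *atoms*. Its projection $\nu_A$ is obtained by projecting the atoms onto $A$ and adding the weights of those that agree. We write $\|\nu\|$ for the Euclidean norm of the weights, and $\langle\cdot,\cdot\rangle$ for the corresponding inner product.

The first three lemmas show how a few rows prevent the weights from cancelling. In these lemmas, $\nu$ has at most $M$ atoms in $\mathbb R^V$, where $|V|\ge2^8M^9r$. Put

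$$s=2\sqrt{Mr|V|}>r,\qquad\alpha_a=\alpha(2M)^{-a}.$$

**Definition 3.1.** Let $\mathcal S$ be an atom and let $T,P\subseteq V$. Consider pairs $(\mathcal S',F)$, where $\mathcal S'$ is an atom, possibly $\mathcal S$ itself, and $F$ is a flat of $\mathcal S,\mathcal S'$. Such a pair is *active* if $T\subseteq F$ and $|F\cap P|\ge s$. Let $\Phi(b)$ be the number of active pairs with $b\in F$. We call $(\mathcal S,T,P)$ a *state of level* $a\in\{0,\dots,m\}$ if

$$|\nu(\mathcal S)|\ge\alpha_a,\qquad|P|\ge\frac{|V|}{2\cdot8^a},\qquad\Phi(b)\le M2^{-a}\quad\text{for all }b\in P.$$

A *rival* of the state is an atom whose weight has sign opposite to $\nu(\mathcal S)$ and absolute value at least $\alpha_{a+1}$. An *obstacle* is an active pair $(\mathcal S',F)$ in which $\mathcal S'$ is a rival and $|F\cap P|\ge|P|/4$.

Here $\mathcal S$ is the atom that we try to separate from its rivals, $T$ contains the rows used so far, and $P$ is a pool from which the remaining rows will be taken. Since $8^m\le M^3$, every state satisfies

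$$|P|\ge\frac{|V|}{2M^3}\ge4Ms.\tag{1}$$

In particular, $(\mathcal S,V)$ is always active.

**Lemma 3.1.** *If $|\nu(\mathcal S)|\ge\alpha$, there is a state $(\mathcal S,\emptyset,P)$ of level $0$.*

**Proof.** Fix an atom $\mathcal S'$, and call a flat of $\mathcal S,\mathcal S'$ large if it has at least $s$ rows. There are at most $2|V|/s$ large flats. Otherwise, take $q=\lfloor2|V|/s\rfloor+1$ of them. Since $(q-1)r\le s$, their union has at least $qs-\binom q2r\ge qs/2>|V|$ rows, which is impossible.

Consequently, at most $2r|V|^2/s^2=|V|/(2M)$ rows lie in two large flats of this pair. Remove these rows for every $\mathcal S'$, and let $P$ be the remainder. Then $|P|\ge|V|/2$, and for $b\in P$ each atom contributes at most one to $\Phi(b)$. □

**Lemma 3.2.** *Suppose that a state $(\mathcal S,T,P)$ of level $a$ has an obstacle $(\mathcal S',F)$. Then $a<m$. Moreover, for every $i\in V\setminus F$ there is a state $(\tilde{\mathcal S},T\cup\{i\},\tilde P)$ of level $a+1$ with $\tilde P\subseteq P\cap F$.*

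**Proof.** Let $Q=P\cap F$. Both $(\mathcal S,V)$ and $(\mathcal S',F)$ are active, so $2\le\Phi(b)\le M2^{-a}$ for $b\in Q$. Hence $a<m$.

Let $\mathcal A$, $\mathcal A_1$ and $\mathcal A_2$ be the sets of active pairs of

$$(\mathcal S,T,P),\qquad(\mathcal S,T\cup\{i\},Q),\qquad(\mathcal S',T\cup\{i\},Q),$$

with counting functions $\Phi$, $\Phi_1$ and $\Phi_2$. Clearly $\mathcal A_1\subseteq\mathcal A$.

Let $(\mathcal S'',G)\in\mathcal A_2$. All of $\mathcal S,\mathcal S',\mathcal S''$ agree on $G\cap F$. This set contains $T$ and $G\cap Q$, and $|G\cap Q|\ge s>r$. It therefore lies in a unique flat $\bar G$ of $\mathcal S,\mathcal S''$, and $(\mathcal S'',\bar G)\in\mathcal A$.

This map from $\mathcal A_2$ to $\mathcal A$ is injective, because $G$ is the flat of $\mathcal S',\mathcal S''$ that contains $\bar G\cap F$. Its image avoids $\mathcal A_1$. Indeed, if $i\in\bar G$, then all three subspaces agree on $(G\cap F)\cup\{i\}$, and (P) gives $i\in F$, a contradiction. As $G\cap Q\subseteq\bar G$, we obtain

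$$\Phi_1(b)+\Phi_2(b)\le\Phi(b)\le M2^{-a}\qquad(b\in Q).$$

One of $\Phi_1,\Phi_2$ is thus at most $M2^{-a-1}$ on a set $\tilde P\subseteq Q$ with $|\tilde P|\ge|Q|/2\ge|P|/8$. Let $\tilde{\mathcal S}$ be the corresponding atom, $\mathcal S$ or $\mathcal S'$. Its absolute weight is at least $\alpha_{a+1}$, and shrinking $Q$ to $\tilde P$ creates no new active pair. □

**Lemma 3.3.** *Suppose that a state $(\mathcal S,T,P)$ of level $a$ has no obstacle, and put $d=m-a$. Let $b_0,\dots,b_d$ be independent and uniform on $P$. Let $A\subseteq V$ be a random set of at least $r$ rows that contains $T$ and $b_1,\dots,b_d$, with $b_0$ independent of $(A,b_1,\dots,b_d)$. Then, with probability at least $1/4$,*

$$\|\nu_\omega\|\ge\alpha_a/2\qquad\text{whenever }A\cup\{b_0\}\subseteq\omega\subseteq V.$$

**Proof.** Suppose that a rival $\mathcal S'$ agrees with $\mathcal S$ on $A\cup\{b_0\}$, and let $F$ be the flat containing this set. Since $|A|\ge r$, the flat is determined by $\mathcal S'$ and $A$.

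If $(\mathcal S',F)$ is not active, then $|F\cap P|<s$. Given $A$, the probability that $b_0$ lies in such a flat is at most $Ms/|P|\le1/4$, by (1).

If $(\mathcal S',F)$ is active, then $|F\cap P|<|P|/4$, because there is no obstacle. We have $\Phi(b_0)\le M2^{-a}<2^{d+1}$, and $(\mathcal S,V)$ is counted in $\Phi(b_0)$. Given $b_0$, there are therefore at most $2^{d+1}-2$ possible pairs. The probability that one of their flats contains $b_1,\dots,b_d$ is at most $(2^{d+1}-2)4^{-d}\le1/2$.

Hence, with probability at least $1/4$, no rival agrees with $\mathcal S$ on $A\cup\{b_0\}$. In that event $|\nu_\omega(\mathcal S_\omega)|\ge\alpha_a-M\alpha_{a+1}=\alpha_a/2$. □

We now apply these lemmas to the difference of two possible answers. A *candidate* of dimension $r$ is a measure with at most $\kappa$ atoms in $\mathrm{Gr}(n_1,r)$, at mutual distances at least $\Delta$. Its weights are multiples of $1/n_2$, are at least $\alpha$, and sum to at most one. The zero measure is allowed.

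For candidates $\mu$ and $\mu'$, let $\tau(\mu,\mu')$ be the largest distance from an atom of either one to the nearest atom of the other. The distance to an empty set of atoms is taken to be $n_1$. Thus $\tau=0$ exactly when the two candidates have the same atoms. We will assume one of the following conditions:

$$l\ge\max\{r+1,h+2\}\quad\text{and}\quad n_1\ge(4\kappa)^9r,\tag{2}$$

$$l\ge r+\max\{r,h+1\}.\tag{3}$$

**Lemma 3.4.** *Assume (2) or (3). Let $\mu,\mu'$ be candidates with $\tau(\mu,\mu')=t\ge1$, let $\nu=\mu-\mu'$, and let $\omega$ be a uniform set of $l$ rows. Then*

$$\mathbb E\|\nu_\omega\|^2\ge\frac{\alpha^2\,t}{M^{26m}\,n_1\lambda^h}.$$

**Proof.** By symmetry, assume that an atom $\mathcal S_0$ of $\mu$ is at distance at least $t$ from every atom of $\mu'$. We first assume (2).

*Step 1: merging close atoms.* Put $\delta=n_1/(2Ml\lambda)$ and start with $E=[n_1]$. Suppose that two of the atoms of $\mu$ and $\mu'$ have distinct projections onto $E$, with a flat that omits fewer than $\delta$ rows of $E$. Replace $E$ by that flat, and repeat.

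Each round reduces the number of distinct projections. The number of deleted rows is therefore at most

$$M\delta=\tfrac12\min\{\Delta,n_1/l\}.$$

At the end, two atoms of the same candidate still disagree on $E$, and every flat of two distinct projections omits at least $\delta$ rows of $E$. Also $|E|\ge n_1/2\ge2^8M^9r$.

*Step 2: the initial state.* There are two cases.

In Case 1, $\mathcal S_0$ disagrees on $E$ with every atom of $\mu'$. Take $V=E$ and condition on $\omega\subseteq E$, an event of probability at least $1/2$. The projection of $\mathcal S_0$ has weight at least $\alpha$ in $\nu_V$, so Lemma 3.1 gives a state of level $0$. Its rivals are projections of atoms of $\mu'$. The flat of any obstacle of this state therefore omits at least $\max\{\delta,t-M\delta\}\ge t/(M+1)$ rows of $E$.

In Case 2, $\mathcal S_0$ agrees on $E$ with an atom $\mathcal S_0'$ of $\mu'$. Their flat containing $E$ omits at least $t$ rows. For each omitted row $i$, the event $\omega\setminus E=\{i\}$ has probability at least $l/(2n_1)$, and these events are disjoint. Condition on one of them and take $V=E\cup\{i\}$.

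No third atom agrees with $\mathcal S_0$ on $E$. So the projections of $\mathcal S_0$ and $\mathcal S_0'$ are distinct atoms of $\nu_V$, with weights at least $\alpha$ and at most $-\alpha$. Apply Lemma 3.1 to the first. The second, together with the flat $E$, is an obstacle. Lemma 3.2 then gives a state of level $1$ with $T=\{i\}$ and $P\subseteq E$, from which we start.

In both cases, the flat $F$ of any obstacle met at a level $a\ge1$ omits at least $\delta$ rows of $E$. In Case 1 this is immediate. In Case 2 we have $i\in F$ and $|F|>r$. If the two atoms agreed on $E$, they would agree on $V$ by (P). They therefore disagree on $E$, and Step 1 applies.

*Step 3: revealing $\omega$.* Draw independent uniform rows of $E$ in $m$ groups. Group 1 is a single row, which in Case 2 is replaced by $i$. If $h\ge1$, each of the other $h$ groups has

$$g=\lfloor(l-2)/h\rfloor\ge l/(6h)$$

rows. Add further uniform rows of $E$ until the set $A$ of all these rows has size $l-1\ge r$. Draw one more uniform row $b_0$ of $E$ and put $\omega=A\cup\{b_0\}$, adding a uniform new row of $E$ if $b_0\in A$. By symmetry, $\omega$ has the required conditional distribution.

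Starting from the initial state, we proceed as follows, making all choices by a fixed rule.

- If the current state has level $a$ and an obstacle with flat $F$, we require group $a+1$ to contain a row outside $F$. We then use Lemma 3.2 to move to level $a+1$.
- If it has no obstacle, we require $b_0$ and the first rows of groups $a+1,\dots,m$ to lie in $P$. We then stop.

A state of level $a$ depends only on the first $a$ groups, so we can bound the probability of each requirement given the past. By (1), a new row lies in $P$ with probability at least $1/(2M^3)$. In Case 1, group 1 meets either type of requirement with probability at least $t/(2M^3n_1)$. Any later group contains a row outside $F$ with probability at least

$$1-\Big(1-\frac\delta{n_1}\Big)^g\ge\frac1{1+n_1/(g\delta)}\ge\frac1{1+12hM\lambda}\ge\frac1{7M^3\lambda}.$$

Conditionally on all the requirements being met, Lemma 3.3 applies to the final state. Combining these bounds with the probabilities in Step 2 gives, in both cases,

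$$\mathbb P\big(\|\nu_\omega\|\ge\alpha_m/2\big)\ge\frac t{4M^3n_1}\cdot\frac1{(7M^3\lambda)^h}\cdot\frac1{2M^3}\cdot\frac14 .$$

Since $M\ge2$, the lemma follows under (2).

*Step 4: the remaining case.* Condition (3) implies the first inequality of (2). It remains to treat (3) with $n_1<(2M)^9r$. Generate $\omega$ as a uniform set $B$ of $r$ rows together with a uniform set of $l-r$ other rows.

Given $B$, start from $\mathcal S=\mathcal S_0$ and $T=\emptyset$. After $a$ steps we will have $|\nu(\mathcal S)|\ge\alpha_a$, with at most $M2^{-a}$ atoms agreeing with $\mathcal S$ on $B\cup T$. Suppose that one of these atoms, $\mathcal S'$, has opposite sign and absolute weight at least $\alpha_{a+1}$. Add to $T$ a row outside the flat of $\mathcal S,\mathcal S'$ that contains $B\cup T$. The atoms that now agree with $\mathcal S$ and those that now agree with $\mathcal S'$ form disjoint subsets of the previous class. Continue with whichever of $\mathcal S,\mathcal S'$ has the smaller class.

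The process stops with $|T|\le m$. As in Lemma 3.3, $\|\nu_\omega\|\ge\alpha_m/2$ whenever $T\subseteq\omega$. This has probability at least

$$\binom{l-r}m\Big/\binom{n_1-r}m\ge\Big(\frac r{en_1}\Big)^m\ge\big(e(2M)^9\big)^{-m}.$$

As $t\le n_1$ and $\lambda\ge1$, the lemma follows. □

Lemma 3.4 compares projected subspaces, whereas the data only show which columns a subspace fits. The next lemma bounds the difference. Let $r\le r_1$ and $l>r$. Column $j$ is an *accident* for $\mathcal S\in\mathrm{Gr}(n_1,r)$ if $\mathcal S$ fits it although $\mathcal S_{\omega_j}\ne(\mathcal S_{z_j})_{\omega_j}$.

Call $\mathcal S$ *$t$-close* if it is within distance $t$ of an $r$-dimensional source, or if $t=n_1$. Fix a basis matrix for every source. A $t$-close subspace has a basis matrix that coincides with one of these outside $t$ rows, so it is described by $rt$ free entries.

**Lemma 3.5.** *With probability one, for every $t\ge0$, every $t$-close subspace has at most $rt$ accidents.*

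**Proof.** We count algebraically independent quantities, in the spirit of [10]. Let $\mathbb K$ be the countable field generated by the entries of the fixed basis matrices. Let $\theta$ list the coefficients of all columns in these bases, and let $R$ be its length. Since $\theta$ has a density, its entries are almost surely algebraically independent over $\mathbb K$. We work on this event.

A $t$-close subspace $\mathcal S$ has a basis over an extension $\mathbb L$ of $\mathbb K$ of transcendence degree at most $rt$. Suppose that column $j$ is an accident. The space $(\mathcal S_{z_j})_{\omega_j}$ has dimension at least $r$, so it is not contained in $\mathcal S_{\omega_j}$. Some linear form over $\mathbb L$ therefore vanishes on $\mathcal S_{\omega_j}$ but not on $(\mathcal S_{z_j})_{\omega_j}$. This gives a nontrivial linear relation over $\mathbb L$ among the coefficients of column $j$.

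If there are $q$ accidents, the transcendence degree of $\mathbb L(\theta)$ over $\mathbb K$ is thus at most $rt+R-q$. It is also at least $R$, so $q\le rt$. □

Our estimator maximizes, over all candidates of dimension $r$, the following version of the quadratic score of Brier [4]:

$$\Psi(\mu)=\sum_{j=1}^{n_2}\Big(2\,\mu\{\mathcal S:\mathcal S\text{ fits column }j\}-\|\mu_{\omega_j}\|^2\Big).$$

The score is determined by $\mathbf U_{\mathbf\Omega}$. It takes finitely many values, so a maximizer exists.

**Theorem 3.6.** *There is an absolute constant $C$ with the following property. Let $r\le r_1$ satisfy (2) or (3), let $0<\epsilon\le1/3$, and suppose that*

$$\alpha^2n_2\ge(2\kappa)^{C(h+1)}\,r^2\,n_1\lambda^h\log(n_2/\epsilon).\tag{4}$$

*Then, with probability at least $1-\epsilon$, the atoms of every maximizer of $\Psi$ are exactly the sources of dimension $r$.*

**Proof.** Let $\mu^*$ give weight $c_k/n_2$ to each source $\mathcal S_k$ of dimension $r$. It is a candidate. Let $\mu$ be a candidate with $\tau(\mu^*,\mu)=t\ge1$, and put

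$$\nu=\mu^*-\mu,\qquad D=\mathbb E\|\nu_\omega\|^2,\qquad Y_j=2\nu_{\omega_j}\big((\mathcal S_{z_j})_{\omega_j}\big)-\|\mu^*_{\omega_j}\|^2+\|\mu_{\omega_j}\|^2 .$$

The first term of $Y_j$ vanishes when $r_{z_j}>r$, because the projected source then has dimension greater than $r$. A subspace with the same projection as the source of a column fits that column. The atoms of $\mu$ are $t$-close and have total weight at most one. Hence, on the event of Lemma 3.5,

$$\Psi(\mu^*)-\Psi(\mu)\ge\sum_jY_j-2rt.\tag{5}$$

For fixed $\mu$, the $Y_j$ are independent, and

$$\sum_j\mathbb EY_j=n_2\,\mathbb E\big[2\langle\nu_\omega,\mu^*_\omega\rangle-\langle\nu_\omega,\mu^*_\omega+\mu_\omega\rangle\big]=n_2D.$$

Moreover $|Y_j|\le3$ and $|Y_j|\le4\|\nu_{\omega_j}\|$, so $\sum_j\mathbb EY_j^2\le16n_2D$. Theorem 2.2 gives

$$\mathbb P\Big(\sum_jY_j\le n_2D/2\Big)\le e^{-n_2D/132}.\tag{6}$$

By Lemma 3.4 and (4), for $C\ge27$,

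$$n_2D\ge2^{C-26}\kappa\,r^2t\log(n_2/\epsilon).\tag{7}$$

We next count the different events in (6) for a given $t$. As functions of the sampling sets, the $Y_j$ are determined by the weights of $\mu$ and by which pairs of atoms of $\mu$ and $\mu^*$ agree on which sets of $r+1$ rows.

There are at most $(n_2+1)^\kappa$ lists of weights. There are at most $(\kappa n_1^t)^\kappa$ ways to choose a source and $t$ free rows for every atom of $\mu$. After these choices, at most $\kappa rt$ real variables remain. Subspaces with basis matrices $\mathbf X$ and $\mathbf X'$ agree on a set $A$ of $r+1$ rows exactly when

$$\det\big(\mathbf X_A\mathbf X_A^\top+\mathbf X'_A(\mathbf X'_A)^\top\big)=0.$$

These are at most $2\kappa^2n_1^{r+1}$ polynomials, each of degree at most $2r+2$. Condition (4) implies $n_2\ge\max\{n_1,2\kappa\}$. By Theorem 2.1, the number of events is therefore at most $\exp(C'\kappa r^2t\log n_2)$, where $C'$ is absolute.

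For large enough $C$, (6) and (7) show that the union of these events has probability at most $(\epsilon/n_2)^t$. The sum over $t\ge1$ is at most $\epsilon$. Outside all these events, (5) and (7) give

$$\Psi(\mu^*)-\Psi(\mu)>n_2D/2-2rt>0$$

for every candidate $\mu$ whose set of atoms differs from that of $\mu^*$. □

**Remark 3.1.** The conditions involve only the dimension $r$ being recovered. The other sources may have any larger dimension, even one exceeding $l$. Condition (3) needs no lower bound on $n_1$ beyond $n_1\ge l$. It follows from the bound on $l$ assumed in [2] whenever $K\le n_1^4$.

We can now proceed from the lowest dimension to the highest, as in [2]. By Lemma 3.5 with $t=0$, a source of dimension $r$ fits a column exactly when it has the same projection as that column's source. In particular, it fits no column of a source of higher dimension, even one that contains it.

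Once the sources of dimension $r$ are found, removing the columns that they fit therefore leaves a fixed set of $n_2'$ columns, namely those of the higher dimensions. For this submatrix we replace $\alpha$ by $\alpha n_2/n_2'$, which does not decrease the left side of (4). We apply Theorem 3.6 for $r=1,\dots,r_{\max}$, each time with failure probability $\epsilon/r_{\max}$. After increasing $C$, we obtain the following.

**Corollary 3.7.** *Let $0<\epsilon\le1/3$, and suppose that (4) and one of (2) and (3) hold with $r=r_{\max}$. Then, with probability at least $1-\epsilon$, all $K$ sources are recovered exactly, and every column $j$ is assigned the set*

$$\{k:(\mathcal S_k)_{\omega_j}=(\mathcal S_{z_j})_{\omega_j}\}.$$

*Every column for which this set has one element is correctly clustered and completed. If the dimensions are distinct, this holds for all columns.*

The next theorem shows that these requirements are necessary, even for Gaussian data. Its proof adapts the classical splitting of a cube into even and odd vertices [7].

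**Theorem 3.8.** *Fix dimensions $r_1,\dots,r_K$, one value $r$ of which occurs $\kappa$ times, and let $n_1\ge(h+1)\Delta+r_{\max}$. Let the labels be independent and uniform, and let each column be standard Gaussian on its source. Suppose that one of the following holds:*

1. *$n_2\le n_1\lambda^h/(2l)$;*
2. *$l\le h$, or $l=h+1$ and $h$ is even;*
3. *$l\le r_{\max}$.*

*Then there are two different families of sources with these dimensions, both satisfying the distance bound $\Delta$, such that every estimator of the sources fails with probability at least $1/4$ on one of them.*

**Proof.** Partition the rows into blocks $B_0,\dots,B_{h+1}$ with $|B_0|=1$ and $|B_1|=\dots=|B_h|=\Delta$. Then $|B_{h+1}|\ge\Delta+r-1$. Take any $\mathcal S\in\mathrm{Gr}(n_1,r)$ in general position. For $\sigma=(\sigma_0,\dots,\sigma_h)\in\{\pm1\}^{h+1}$, obtain $\mathcal S^\sigma$ by multiplying the coordinates in $B_a$ by $\sigma_a$, for $0\le a\le h$.

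The first family contains the $2^h$ subspaces with $\prod_a\sigma_a=1$, and the second contains those with $\prod_a\sigma_a=-1$. Complete both families by the same $K-2^h$ generically chosen subspaces. Each added subspace is at distance $n_1-r_k\ge\Delta$ from all the others of its dimension $r_k$.

For $\sigma\ne\sigma'$, let $F$ be the set of rows on which the signs coincide. It contains $B_{h+1}$. It is a flat of $\mathcal S^\sigma,\mathcal S^{\sigma'}$, because no row of a basis matrix of $\mathcal S$ is zero. In particular, the two subspaces are distinct. If $\sigma$ and $\sigma'$ have equal products, they differ in at least two places, so $F$ omits at least $\Delta$ rows. Any other flat contains at most $r-1$ rows of $F$, so it also omits at least $\Delta$ rows. Both families thus satisfy the distance bound.

Suppose that $\omega$ misses $B_a$ for some $a\le h$. Changing $\sigma_a$ exchanges the two families and leaves the distribution of the sampled entries unchanged. The probability that $\omega$ meets all of $B_0,\dots,B_h$ is at most

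$$\min\Big\{\frac l{n_1},\ \Delta^h\Big(\frac l{n_1}\Big)^{h+1}\Big\}=\frac l{n_1\lambda^h}.$$

In case 1, the two distributions of $\mathbf U_{\mathbf\Omega}$ are therefore within $1/2$ in total variation. If $l\le h$, they are equal.

If $l=h+1$, a set $\omega$ that meets all of $B_0,\dots,B_h$ misses $B_{h+1}$. For even $h$, replacing $\sigma$ by $-\sigma$ exchanges the families and negates the sampled vector. The Gaussian distribution is symmetric, so the two distributions are again equal.

In case 3, compare the first family with a small perturbation of it in which one source of dimension $r_{\max}$ is moved. General position and the distance bound are open conditions. Every $l$-row marginal of the Gaussian on that source is nondegenerate, so it varies continuously in total variation. A small enough perturbation keeps the distributions of $\mathbf U_{\mathbf\Omega}$ within $1/2$.

In each case, the two success probabilities of any estimator sum to at most $3/2$. □

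**Remark 3.2.** If $\mathcal S$ is uniform on the Grassmannian, so is every $\mathcal S^\sigma$. The lower bounds in cases 1 and 2 are therefore caused by dependence alone. In the model of Theorem 3.8, Corollary 3.7 applies with $\alpha=1/(2K)$, outside an event of probability at most $Ke^{-n_2/(8K)}$. For fixed $K$, $r_{\max}$, $\epsilon$ and $l\ge\max\{r_{\max}+1,h+2\}$, the two results show that the required number of columns is $n_1(n_1/\Delta)^h$, up to a factor $\mathcal O(\log n_1)$.

Finally, condition (2) asks that $n_1$ exceed a power of $\kappa$. Some condition of this kind is unavoidable, as we show using the counting argument of Alpers and Larman [1].

**Proposition 3.9.** *For $2\le r\le n_1-3$, there are two different families of at most $n_1^{39}$ subspaces of dimension $r$ whose projections onto every set of $r+1$ rows coincide as multisets.*

**Proof.** Number the rows $0,\dots,n_1-1$. Let $W$ consist of the vectors $(0,f(1),\dots,f(n_1-1))$, where $f$ is a polynomial of degree at most $r-2$. Put $L=n_1^{13}$. For $x\in[L]^3$, let $\mathbf u_x$ have entry $1$ in row $0$, and entry $x_1i^{r+1}+x_2i^r+x_3i^{r-1}+\xi_i$ in row $i\ge1$. For generic $\xi$, the subspaces $W+\mathbb R\mathbf u_x$ are in general position. They are distinct because $n_1-1\ge r+2$.

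For a set $\omega$ of $r+1$ rows, let $v_\omega$ list the three leading coefficients of $\prod_{i\in\omega}(y-i)$. If $x-x'$ is a multiple of $v_\omega$, then $(\mathbf u_x-\mathbf u_{x'})_\omega\in W_\omega$, so the two subspaces agree on $\omega$.

There are at most $n_1^6$ vectors $v_\omega$, with integer entries of absolute value at most $n_1^4$. Hence at most $3n_1^{10}L^2$ lines in these directions meet $[L]^3$. Since $(L+1)^{3n_1^{10}L^2}<2^{L^3}$, two different subsets of $[L]^3$ have equally many points on every such line. These subsets give the two families. □

To turn this into a sampling lower bound, take uniform labels and columns $\theta\mathbf u_x+\mathbf w$, with $\theta$ standard Gaussian and $\mathbf w$ an independent isotropic Gaussian on $W$. For any $n_2$, the total variation distance between the two sampled matrices tends to zero as the variance of $\mathbf w$ grows. For $r=\lfloor n_1/6\rfloor$ and large $n_1$, recovery therefore fails at $l=r+1$, although $r+1\ge h+2$.

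## 4. Numerical examples

The table evaluates our bounds for $r_{\max}=5$ and large $n_1$; no simulation is involved. Its second row is the exact minimum number of entries per column. The last two rows give the required number of columns up to a logarithmic factor.

| $\kappa$ | 1 | 2 | 4 | 16 | 64 | 256 |
|---|---|---|---|---|---|---|
| Entries per column | 6 | 6 | 6 | 6 | 8 | 10 |
| Columns, $\Delta=1$ | $n_1$ | $n_1^2$ | $n_1^3$ | $n_1^5$ | $n_1^7$ | $n_1^9$ |
| Columns, $\Delta=\lceil\sqrt{n_1}\,\rceil$ | $n_1$ | $n_1^{3/2}$ | $n_1^2$ | $n_1^3$ | $n_1^4$ | $n_1^5$ |

The lower bound is already significant at moderate sizes. Take $n_1=1000$, $l=10$ and sixteen sources of dimension $5$. The union has $79{,}600$ degrees of freedom. By Theorem 3.8, $5\times10^9$ columns can still be insufficient.

## 5. Conclusions

We have given matching conditions for recovering a union of dependent subspaces from incomplete columns, the problem posed in [2]. For large $n_1$, the dimension and the logarithm of the number of subspaces enter the required number of entries through their maximum. The required number of columns gains a factor of $n_1/\Delta$ each time the number of subspaces of equal dimension doubles.

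The results are information-theoretic and concern noiseless data. We do not give an efficient way to maximize $\Psi$. A gap of one entry remains for odd $h\ge r_{\max}$, and we have not optimized the factors depending on $\kappa$, $r$ and $\alpha$ in (2) and (4).
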